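# How Much Homophily Can a Monotone Voting Rule Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

A voter who extrapolates from like-minded neighbors may be surprised by an election result. Dey, Kothari and Nath compared plurality, Borda and veto in this respect, and suggested that no rule serves all parts of the electorate at once. We locate the amount of homophily at which such an impossibility sets in.

There are $m$ candidates and $n\to\infty$ voters with uniformly random rankings. Each link is missing with a preference-dependent probability of at most $t/\sqrt n$. We consider deterministic anonymous rules that are monotone, satisfy positive involvement, and elect no candidate with limiting probability above $5/(4m)$. Suppose such a rule reads a $K$-dimensional, relabeling-invariant space of linear statistics. Then homophily of strength $t=4m^5\sqrt K$ causes constant surprise in every group except those who rank the winner first. For scoring rules this strength is polynomial in $m$.

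Two constructions show that the bound is nearly tight. Under a neutral, Pareto optimal rule that satisfies participation, no voter is surprised at $t=2^{m/2}/m^{O(1)}$, with probability $1-O(1/m)$. A unanimous but non-neutral rule does the same at $t=(m!)^{1/2-o(1)}$, and the exponent $1/2$ is optimal in our class.

## 1 Introduction

People form expectations about an election from the people they know, and they tend to know people who agree with them. In a close race this can leave every camp expecting to win. Dey, Kothari and Nath (2018) modeled the effect with a random network whose links depend on the voters' rankings. For three candidates and a uniform population, they grouped the voters by where they rank the winner, and compared plurality, Borda and veto in each group. No rule came first everywhere, which they read as a sign of a general impossibility. Three scoring rules are a small sample, however, so we ask:

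> *How much homophily can the best monotone rule withstand before some part of the electorate must be surprised?*

The following informal calculation shows where an improvement might come from and what obstructs it.

**Example 1 (Small blocs are harder to misread).** Suppose a voter overlooks at most an $\eta$ fraction of each kind of voter. She miscounts a bloc holding a $1/B$ share of a random electorate by at most about $\eta n/B$, while chance moves its size by about $\sqrt{n/B}$. So she can usually tell which of two such blocs is larger if $\eta\ll\sqrt{B/n}$.

Plurality compares blocs with $B=m$. Electing the top of the most frequent ranking has $B=m!$, but this rule is not monotone. With three ballots $abc$, two $bac$ and two $bca$, candidate $a$ wins, and it loses when the last two voters raise it. The difficulty is to use very small blocs without ever punishing a candidate for being raised.

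### 1.1 Our Approach and Results

We keep the uniform population and the groups of Dey et al. To isolate bias from sampling error, we let the true and estimated connection probabilities lie in $[1-t/\sqrt n,1]$. The *tolerance* of a rule is the largest $t$ at which every group has surprise at most $1/4$, for fixed $m$ and $n\to\infty$.

A rule is *admissible* if it is monotone, satisfies positive involvement, and elects no candidate with limiting probability above $5/(4m)$. For large $m$ we prove the following.

| Admissible rules that read only | Largest tolerance |
|---|---|
| positional counts, or pairwise counts | at most $4m^6$ |
| plurality counts within subsets of the candidates | $2^{m/2}m^{\pm O(1)}$ |
| the whole profile | $(m!)^{1/2\pm o(1)}$ |

The upper limits all follow from one lower bound on surprise (Theorems 1 and 2). It also applies to fixed connection probabilities, as considered by Dey et al., when the ratio of true to estimated probability is positive and strictly decreases with the distance between rankings.

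The second row is attained within a family of neutral rules whose two ends are plurality and veto (Theorem 3). The middle member tolerates exponentially more homophily than any scoring rule. The last row is attained by a non-neutral rule built from a partition of the Boolean cube (Theorem 4). We do not determine the optimum over all neutral admissible rules, which lies between the last two rows.

## 2 Related Work

The model is due to Dey et al. (2018). Massand and Nath (2018) add media to its two-candidate case. Work on majority illusion (Lerman et al., 2016; Grandi et al., 2022) studies misleading networks for a fixed way of counting, whereas we optimize over the rule.

The closest precursor of our lower bound is Lemma 4.4 of Noothigattu et al. (2018). It shows that neutral monotone rules respect *swap dominance*, and it already contains the idea for neutral rules in the last row of the table. Our version dispenses with neutrality and has a threshold governed by the dimension of the rule. The exchange property of the Kendall tau distance that we use appears in Caragiannis et al. (2013), who ask how many noisy votes reveal a true ranking. Our rules have the opposite aim, since they should not detect the ranking around which a voter's sample is biased. The rule in Example 1 is the modal ranking rule of Caragiannis et al. (2014).

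Our first construction applies the lexicographic excellence order of Bernardi et al. (2019) to sets of candidates ordered by frequency. Letting a few extreme blocs decide follows the spirit of the tribes function (Ben-Or and Linial, 1985). Our second construction uses the subcube partition of Savický (2002), iterated as in Kothari et al. (2015). The idea that a candidate should not affect who judges it comes from impartial selection (Holzman and Moulin, 2013). We know of no earlier bound on tolerance that is tight over a general class of rules.

## 3 Model

Let $M$ be a set of $m\ge3$ candidates and $\mathcal R$ the set of their rankings. Write $\sigma(j)$ for the candidate in position $j$ of $\sigma$. The Kendall tau distance $d(\sigma,\tau)$ counts the pairs on which two rankings disagree. Its maximum is $D=\binom m2$.

A *profile* is a vector $x\in\mathbb R_{\ge0}^{\mathcal R}$. We write $x(E)=\sum_{\tau\in E}x(\tau)$, and $e_\tau$ for a single ballot $\tau$. A *rule* $r$ maps profiles to candidates, so it is deterministic and anonymous. Limits are taken as $n\to\infty$ with $m$ fixed.

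**Assumption 1 (Uniform population).** The $n$ voters draw their rankings independently and uniformly. Their profile is denoted by $N$.

**Perception.** Voters with rankings $\sigma$ and $\tau$ are linked independently with probability $p_{\sigma\tau}=p_{\tau\sigma}$. A voter $v$ with ranking $\sigma$ believes this probability to be $\hat p_{\sigma\tau}\in(0,1]$. She estimates the profile by
$$\hat N^v(\tau)=\frac{\#\{\text{neighbors of }v\text{ with ranking }\tau\}}{\hat p_{\sigma\tau}}+\mathbb I\{\tau=\sigma\}.$$

**Definition 1 (Surprise of a group).** Voter $v$ is *surprised* if $r(\hat N^v)\ne r(N)$. She is in *group* $j$ if she ranks $r(N)$ in position $j$. Let $\mathrm{surp}_j$ be the probability that she is surprised, given that she is in group $j$.

Whichever candidate wins, each group holds a $1/m+o(1)$ share of the voters with probability tending to one.

**Axioms.** To *raise* $a$ in a ranking is to move it up while keeping the order of the others. A rule is:

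- *monotone* if the winner still wins after being raised in any amount of ballot weight;
- said to satisfy *positive involvement* if the winner still wins after weight is added to a ranking that puts it first;
- *balanced* if $\limsup_n\Pr(r(N)=a)\le 5/(4m)$ for every $a$;
- *neutral* if relabeling the candidates relabels the winner, outside a set of profiles of Lebesgue measure zero (an allowance for ties).

A rule with the first three properties is *admissible*. Scoring rules with a fixed tie-breaking order have all four. *Participation* requires that adding weight to a ranking never moves the winner down in that ranking. It implies positive involvement.

**Dimension.** A rule has *dimension at most* $K$ if $r(x)$ depends only on the orthogonal projection of $x$ to a relabeling-invariant subspace of dimension at most $K$. Every rule has dimension at most $m!$. Rules based on positional counts, or on pairwise counts, have dimension at most $m^2$.

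A *menu rule* depends only on the weights of the events "$a$ is the best candidate in $A$", for $a\in A\subseteq M$. It has dimension at most $m2^{m-1}$. By inclusion–exclusion, these weights determine the weight of each event "the set of candidates above $a$ is exactly $S$" (Block and Marschak, 1960). They therefore determine all positional counts and the frequency of every top-$k$ set.

**Definition 2 (Tolerance).** A network, given for each $n$, has *strength* $t$ if all $p_{\sigma\tau}$ and $\hat p_{\sigma\tau}$ lie in $[1-t/\sqrt n,1]$. The tolerance $\mathrm{tol}(r)$ is the supremum of the $t$ for which $\limsup_n\mathrm{surp}_j\le1/4$ for every $j$ and every network of strength $t$.

Our upper bounds on tolerance use only *linear homophily*:
$$p_{\sigma\tau}=1-\frac t{\sqrt n}\cdot\frac{d(\sigma,\tau)}D,\qquad \hat p_{\sigma\tau}=1 .$$
This network satisfies the regularity and monotone estimation error assumptions of Dey et al. So the table in §1.1 is unchanged if Definition 2 is restricted to such networks.

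## 4 Theoretical Results

We begin with the lower bound. It holds for finite $n$ and does not require a nearly complete network.

**Theorem 1 (Candidates that cannot be foreseen).** *Let $r$ be monotone, satisfy positive involvement, and have dimension at most $K$. Suppose $\hat p_{\sigma\tau}\ge q>0$ and $p_{\sigma\tau}/\hat p_{\sigma\tau}=w(d(\sigma,\tau))$. Suppose also that, for some $\gamma\in(0,1]$, we have $w(D)\ge\gamma$ and $w(i)-w(i+1)\ge\gamma$ for $0\le i<D$.*

*Then for each $j\ge2$ there is a set $I_j$ of at most $m!/2$ rankings such that a voter with ranking $\sigma\notin I_j$ predicts $\sigma(j)$ with probability at most*
$$\delta=2\,m!\,\exp\Big(-\frac{(n-1)q^2\gamma^2}{64\,m^4K}\Big).$$
*If $r$ is neutral, every $I_j$ can be taken empty.*

*Brief sketch of the proof:* Take two voters whose rankings differ by exchanging $a$ and $b$. If each predicted the one she likes less, we could help $b$ in one estimate and $a$ in the other until the estimates coincide. This needs both estimates to be close to their means in every coordinate. We obtain that closeness by discarding the part of the noise that the rule does not read.

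Put $\lambda=(n-1)/m!$, $\zeta=\gamma/(2m^2)$ and $w_\sigma(\tau)=w(d(\sigma,\tau))$. Define
$$U_\sigma=\{x:\ |x(\tau)/\lambda-w_\sigma(\tau)|<\zeta\text{ for all }\tau\}.$$
This is an open set of strictly positive profiles.

**Lemma 1.** *Under the hypotheses of Theorem 1, let $\sigma$ rank $a$ above $b$, and let a star denote the exchange of $a$ and $b$. There are no $x\in U_\sigma$ and $x'\in U_{\sigma^*}$ with $r(x)=b$ and $r(x')=a$.*

*Proof:* Let $\tau$ rank $a$ above $b$. Passing to $\tau^*$ creates a disagreement with $\sigma$ on $\{a,b\}$. For each $c$ between $a$ and $b$ in $\tau$, it also reverses $\{a,c\}$ and $\{c,b\}$. By transitivity of $\sigma$, at most one of these two pairs was a disagreement. No other pair changes. Hence $d(\sigma,\tau^*)>d(\sigma,\tau)$, and
$$c_\tau:=w_\sigma(\tau)-w_\sigma(\tau^*)\ge\gamma .$$

Suppose $x$ and $x'$ exist, and measure weights in units of $\lambda$. Since $w_{\sigma^*}(\tau)=w_\sigma(\tau^*)$ and $w_{\sigma^*}(\tau^*)=w_\sigma(\tau)$, both
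$$P_\tau=x(\tau)-x'(\tau)\quad\text{and}\quad Q_\tau=x'(\tau^*)-x(\tau^*)$$
are within $2\zeta$ of $c_\tau$. Thus, apart from a common nonnegative part, $x$ consists of weight $P_\tau$ on each such $\tau$, and $x'$ of weight $Q_\tau$ on each $\tau^*$.

Fix a ranking $\rho$ of $M\setminus\{a,b\}$. There are $D$ rankings that extend $\rho$ and put $a$ above $b$. One is $\tau_0=a\,\rho\,b$. Write any other as $\tau=A_1\,a\,A_2\,b\,A_3$, where $\rho=A_1A_2A_3$. In each row below, raising $b$ in the first ranking and raising $a$ in the second gives the third.

| In $x$ | In $x'$ | Common result |
|---|---|---|
| $\tau$ | $\tau^*$ | $A_1\,b\,a\,A_2A_3$ |
| $\tau$ | $\tau_0^*$ | $b\,A_1\,a\,A_2A_3$ |
| $\tau_0$ | $\tau^*$ | $a\,A_1\,b\,A_2A_3$ |

For each $\tau\neq\tau_0$, apply the first row to weight $\min(P_\tau,Q_\tau)$. At most $4\zeta$ is left over, on one side only. Apply the second or third row to it. In total this uses at most $4\zeta(D-1)\le\gamma-2\zeta$ of each of $P_{\tau_0}$ and $Q_{\tau_0}$, so enough weight is available.

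Now only some weight on $\tau_0$ in $x$ and some weight on $\tau_0^*$ in $x'$ are unmatched. Add a copy of the former to $x'$ and a copy of the latter to $x$. These added ballots rank $a$ first and $b$ first, respectively.

After doing this for every $\rho$, the two profiles are equal. By the two axioms, the first still elects $b$ and the second still elects $a$, a contradiction. ∎

*Proof of Theorem 1:* Let $I_j$ be the set of $\sigma$ such that some $x\in U_\sigma$ elects $\sigma(j)$. Pair the rankings by exchanging positions $j-1$ and $j$. By Lemma 1, $I_j$ contains at most one ranking of each pair.

Suppose $r$ is neutral and some $x\in U_\sigma$ elects $b=\sigma(j)$. Small amounts of raising $b$ and of adding ballots with $b$ first keep $b$ the winner. These directions span $\mathbb R^{\mathcal R}$, so $b$ wins on an open subset of $U_\sigma$. By neutrality, exchanging $b$ with $a=\sigma(j-1)$ turns some profile in this subset into one in $U_{\sigma^*}$ that elects $a$. This contradicts Lemma 1, so $I_j$ is empty.

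It remains to show that, with probability at least $1-\delta$, a voter $v$ with ranking $\sigma$ predicts the winner of some profile in $U_\sigma$. We may assume $\delta<1$, which implies $K/(n-1)<\zeta/2$.

Let $\Pi$ be the projection that determines $r$, and put
$$x=\lambda w_\sigma+\Pi(\hat N^v-\lambda w_\sigma).$$
Then $\Pi x=\Pi\hat N^v$, so $r(x)=r(\hat N^v)$ whenever $x\in U_\sigma$.

Relabelings commute with $\Pi$ and act transitively on $\mathcal R$. So the diagonal entries of $\Pi$ are equal, and they are at most $K/m!$. Fix $\tau$ and let $g=m!\,\Pi e_\tau$. Then $\|g\|_2^2\le m!\,K$ and, by Cauchy–Schwarz, $\|g\|_\infty\le K$.

For a voter $u\ne v$ with ranking $\alpha$, let $Y_u=g(\alpha)/\hat p_{\sigma\alpha}$ if $u$ is linked to $v$, and $Y_u=0$ otherwise. These variables are independent, with $|Y_u|\le K/q$ and $\mathbb EY_u^2\le K/q^2$. Moreover,
$$\frac{x(\tau)}\lambda-w_\sigma(\tau)=\frac{g(\sigma)}{n-1}+\frac1{n-1}\sum_{u\ne v}(Y_u-\mathbb EY_u).$$
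The first term is below $\zeta/2$ in absolute value. By Bernstein's inequality, the second reaches $\zeta/2$ in absolute value with probability at most
$$2\exp\Big(-\frac{(n-1)\zeta^2/4}{2K/q^2+2K\zeta/(3q)}\Big)\le2\exp\Big(-\frac{(n-1)q^2\zeta^2}{16K}\Big)=\frac\delta{m!}.$$
A union bound over $\tau$ finishes the proof. ∎

**Theorem 2 (Limit on tolerance).** *Let $r$ be monotone, satisfy positive involvement, and have dimension at most $K$. Under linear homophily of strength $t\ge4m^5\sqrt K$, for every $j\ge2$:*

*(i) if $r$ is balanced, then $\liminf_n\mathrm{surp}_j\ge1/3$;*

*(ii) if $r$ is neutral, then $\liminf_n\mathrm{surp}_j\ge1-4^{-m}$.*

*In either case, $\mathrm{tol}(r)\le4m^5\sqrt K$.*

*Proof:* Apply Theorem 1 with $q=1$ and $\gamma=t/(D\sqrt n)$. Since $D\le m^2/2$,
$$\limsup_n m\delta\le 2m\cdot m!\,e^{-m^2}\le4^{-m}.$$
Given $N$, voter $v$ has ranking $\sigma$ with probability $N(\sigma)/n$, which converges in mean to $1/m!$. So the probability that she is in group $j$ and unsurprised is at most
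$$\delta+\frac1{m!}\sum_{\sigma\in I_j}\Pr\big(r(N)=\sigma(j)\big)+o(1).$$
The middle term is at most $5/(8m)+o(1)$ in case (i) and is zero in case (ii). Divide by the probability $1/m+o(1)$ of being in group $j$, and note that $3/8-4^{-m}>1/3$. ∎

**Discussion:** If $p$ and $\hat p$ do not depend on $n$, and $w$ is positive and strictly decreasing, then $\delta\to0$. Under any neutral rule covered by Theorem 1, a voter then predicts her own favorite with probability tending to one. In that regime plurality, Borda and veto have the same limiting surprise: $0$ in the first group and $1$ in the others.

### 4.1 A Neutral Rule with Exponential Tolerance

Both constructions are analyzed through the following notion. Call $N$ *$t$-stable* if $r$ is constant on the profiles $x$ satisfying
$$|x(\tau)-N(\tau)|\le 2t\sqrt n/m!\qquad\text{for all }\tau.\tag{1}$$

**Lemma 2.** *Let $t>0$, and suppose $\limsup_n\Pr(N\text{ is not }t\text{-stable})\le\varepsilon$. Then, in every network of strength $t$, the probability that some voter is surprised has limit superior at most $\varepsilon$. So does every $\mathrm{surp}_j$.*

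*Proof:* With probability tending to one, every $N(\tau)$ is at most $1.5n/m!$. Given such rankings, the number of other voters with ranking $\tau$ who are not linked to $v$ is binomial with mean at most $1.5t\sqrt n/m!$. By the Chernoff bound, it exceeds $1.9t\sqrt n/m!$ with probability exponentially small in $\sqrt n$. In the other direction, $\hat N^v(\tau)\le N(\tau)/(1-t/\sqrt n)$.

By a union bound, all $n$ estimates satisfy (1) with probability tending to one. This gives the first claim. The expected share of voters who are surprised and in group $j$ is therefore at most $\varepsilon/m+o(1)$, which gives the second. ∎

We will use two facts about a set $E\subseteq\mathcal R$ of density $\theta=|E|/m!$ and its standardized count $(x(E)-\theta n)/\sqrt{\theta n}$.

- **(F1)** Under (1), the standardized counts in $x$ and $N$ differ by at most $2t\sqrt\theta$.
- **(F2)** For pairwise disjoint sets, the standardized counts in $N$ converge jointly to independent standard normals, up to a random shift that is the same for sets of equal size.

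The first is immediate. For the second, the central limit theorem gives the limit $|E|^{-1/2}\sum_{\tau\in E}(G_\tau-\bar G)$, where the $G_\tau$ are independent standard normals with average $\bar G$.

**Definition 3 (Leximax $k$-approval).** Let $1\le k<m$. For a set $S$ of $k$ candidates, let $y_S$ be the weight of the ballots whose top $k$ candidates are exactly $S$. Give each candidate $a$ the list of the values $y_S$ with $S\ni a$, in nonincreasing order. The lexicographically largest list wins. Ties are broken by Borda score, and then by a fixed order.

For $k=1$ this is plurality, and for $k=m-1$ it is veto. It is a menu rule of dimension at most $\binom mk+m$.

**Theorem 3.** *Leximax $k$-approval is admissible, neutral and Pareto optimal, and it satisfies participation. In every network of strength $t=m^{-4}\binom mk^{1/2}$,*
$$\limsup_n\Pr(\text{some voter is surprised})=O(1/m),$$
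*with an absolute implied constant.*

*Proof:* **Axioms.** The lists of $a$ and $b$ compare as the sign of
$$\sum_{S\ni a}e^{\Lambda y_S}-\sum_{S\ni b}e^{\Lambda y_S}\tag{2}$$
for all large $\Lambda$.

Raising $a$ can only move weight from a set without $a$ to a set with $a$. So it decreases neither (2) nor the Borda lead of $a$ over $b$. This proves monotonicity.

If a ballot ranks $a$ above $b$, its top set contains $a$ or omits $b$. Adding it does not decrease (2), and it strictly increases the Borda lead. This proves participation. Building a nonzero profile from the empty one in this way also shows that $b$ cannot win if every ballot ranks $a$ above $b$, which is Pareto optimality.

The fixed order matters only when Borda scores tie. Such profiles have measure zero and vanishing probability, so the rule is neutral and balanced.

**Stability.** Let $B=\binom mk$ and $\ell=\min(B-1,\lceil2m\ln m\rceil)$. Sort the $B$ sets by decreasing standardized count. Consider two events:

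(a) each pair of candidates is separated by one of the first $\ell$ sets, meaning that this set contains exactly one of the two;

(b) each of the first $\ell$ gaps between consecutive standardized counts exceeds $\varepsilon=4m^{-4}$.

By (F1) with $\theta=1/B$, event (b) makes the first $\ell$ sets and their strict order the same in every profile satisfying (1). The sign of (2) is decided by the first set that separates the pair. So (a) and (b) together imply $t$-stability. Both events are defined by strict comparisons of counts, so by (F2) it suffices to bound their failure for $B$ independent standard normals.

The order of the sets is then uniformly random. If $\ell=B-1$, event (a) is certain, since at least two sets separate each pair. Otherwise, a fraction $\frac{2k(m-k)}{m(m-1)}\ge\frac2m$ of the sets separates a given pair. So (a) fails with probability at most $m^2(1-2/m)^\ell\le m^{-2}$.

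For (b), condition on the $(i+1)$-st largest value being $u$. The $i$ larger values are then independent normals conditioned to exceed $u$. Their density is at most $1+\max(u,0)$, by the standard bound on the Gaussian hazard rate. Also, $\mathbb E\max(u,0)\le\sqrt{2\ln(B+1)}\le\sqrt{2m}$. Hence the $i$-th gap is at most $\varepsilon$ with probability at most $i\varepsilon(1+\sqrt{2m})$. Summing over $i\le\ell$, event (b) fails with probability $O(m^{-3/2}\ln^2m)$. Lemma 2 completes the proof. ∎

**Corollaries.** For large $m$, Theorems 2 and 3 give the following.

1. Leximax $\lfloor m/2\rfloor$-approval has tolerance $2^{m/2}m^{\pm O(1)}$. This is optimal among admissible menu rules up to a polynomial factor.

2. For every $K$ with $2m\le K\le2^m$, the best tolerance of an admissible rule of dimension at most $K$ is $\sqrt K\,m^{\pm O(1)}$. To see this, take the largest $k\le m/2$ with $2\binom mk\le K$. Then $\binom mk\ge K/(2m)$.

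3. A smaller margin of victory need not mean more surprise. Let $k=\lfloor m/2\rfloor$. By (F2), with limiting probability $1-O(1/m)$ all the $y_S$ lie within $O(\sqrt{nm/B})$ of each other. That many extra ballots make a set without the winner the most frequent, and so change the winner. Under plurality, event (b) gives a lead of $\sqrt n/m^{O(1)}$. The more tolerant rule thus has an exponentially smaller margin.

### 4.2 Reaching the Optimal Exponent

To go further, a rule must read more than menu counts. Suppose a contest among a set $T$ of candidates is judged only by the ballots that rank $M\setminus T$ in one prescribed order. This panel is tiny when $T$ is small, and raising a member of $T$ never changes who sits on it.

We would therefore like every contest to involve $o(m)$ candidates, and each candidate's fate to depend only on its own contests. Repeatedly splitting the candidates in two fails, because the first split involves everyone. A partition of the cube that does not come from a decision tree succeeds.

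**Lemma 3 (Savický, 2002; Kothari et al., 2015).** *For each $h\ge0$, the cube $\{0,1\}^{4^h}$ has a partition into $2^{3^h}$ subcubes, called cells, each of which fixes $3^h$ coordinates. Every coordinate is fixed in a $(3/4)^h$ fraction of the cells.*

*Proof:* For $h=0$, take the two points. The following eight patterns partition $\{0,1\}^4$:

- type 0: `001*`, `0*01`, `01*0`, `*000`;
- type 1: `110*`, `1*10`, `10*1`, `*111`.

Within each type, every position is fixed in three of the four patterns.

Given a cell for $h$, replace each free coordinate by four free coordinates. Replace each fixed coordinate by a pattern of the corresponding type, in all possible ways. A point of the larger cube determines a pattern in each block, hence a string of types, hence one old cell and one new cell. So the new cells form a partition. Each old cell yields $4^{3^h}$ new ones, and the counts follow. ∎

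**Theorem 4.** *For all sufficiently large $m$ there is an admissible rule with the following properties.*

*(i) It is unanimous: in a nonzero profile, a candidate ranked first on every ballot wins.*

*(ii) Each candidate wins with limiting probability $(1+O(m^{-1/2}))/m$. This probability is exactly $1/m$ when $m$ is a power of two.*

*(iii) For some $t=(m!)^{1/2-O((\log m)^{-1/4})}$, in every network of strength $t$,*
$$\limsup_n\Pr(\text{some voter is surprised})=O(1/m).$$

By Theorem 2, no admissible rule has tolerance above $4m^5\sqrt{m!}$. So the exponent $1/2$ is optimal.

*Proof:* **Contests.** Take the largest $h$ with $J:=2^{3^h}\le\sqrt m$. Distribute the candidates as evenly as possible among the $J$ cells of Lemma 3. There are two kinds of contest.

- Each coordinate has a contest between two teams: the candidates whose cells fix it to $0$, and those whose cells fix it to $1$.
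- Each cell has a contest among its own candidates, each forming a team alone.

Both teams of a coordinate are nonempty, because the set of points whose cell fixes that coordinate is nonempty and closed under flipping it.

The *field* of a contest is the union of its teams. There are $4^h+J\le m$ contests. The field of a cell lies inside the field of any coordinate that the cell fixes. Hence every field has size at most
$$s=2m(3/4)^h=O\big(m/(\log m)^{1/4}\big),$$
where we used $3^{h+1}>\frac12\log_2m$ and $3/4<3^{-1/4}$. For large $m$, $s\le m/4$.

**Panels.** Give each contest a reference ranking of the candidates outside its field. Its *panel* is the set of rankings that extend the reference. Any two references have at least $m/2$ candidates in common. If the references are chosen independently at random, two of them agree on their common candidates with probability at most $1/\lceil m/2\rceil!<m^{-2}$. We can therefore fix references for which all panels are disjoint.

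**The rule.** In a contest, each ballot votes for its best candidate in the field. A team's score is the average, over its members, of the votes received from the panel. The highest score wins. Ties are broken by the same average taken over all ballots, and then by a fixed order.

The coordinate contests produce a point of the cube. The rule elects the winner of the contest of the cell containing that point. Thus *a candidate is elected if and only if its team wins every contest whose field contains it.*

**Axioms.** Let $a$ belong to the field of a contest. Raising $a$ moves no ballot into or out of that panel, and it can only transfer votes to $a$. Adding ballots with $a$ first gives votes only to $a$. In both cases, neither score of $a$'s team falls and no score of a rival team rises. So $a$'s team keeps every contest that it was winning. This proves monotonicity and positive involvement.

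If all ballots rank $a$ first, every rival team has score zero, both on the panel and overall. The team of $a$ has a positive overall score. This proves (i).

**Balance.** For a contest with field $T$ and for $a\in T$, consider the panel rankings that vote for $a$. These sets are pairwise disjoint over all contests and candidates. Within a contest they have the same density,
$$\theta=\frac1{|T|\,(m-|T|)!}\le\frac{m^s}{m!}.$$
The shift in (F2) cancels when team averages are compared. So in the limit the contests are independent, each coordinate is a fair bit, and each cell contest has a uniform winner. A candidate whose cell holds $f$ candidates wins with limiting probability $1/(Jf)$. We have $|Jf-m|\le J\le\sqrt m$, and $Jf=m$ when $m$ is a power of two. This proves (ii) and balance.

**Stability.** Let $t=m^{-4}\sqrt{m!/m^s}$, which has the form stated in (iii). By (F1), passing from $N$ to a profile satisfying (1) changes the difference of two standardized team scores by at most $4m^{-4}$.

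By (F2), this difference converges to a centered normal whose variance is the sum of the reciprocals of the team sizes. The variance is at least $1/m$. So the difference lies in $[-4m^{-4},4m^{-4}]$ with limiting probability at most $4m^{-7/2}$.

There are at most $m^2$ pairs of rival teams in all. Hence $N$ fails to be $t$-stable with probability at most $4m^{-3/2}+o(1)$, and Lemma 2 gives (iii). ∎

**Remark (Other densities).** Fix $p_0\in(0,1]$, and let all $p_{\sigma\tau}$ and $\hat p_{\sigma\tau}$ lie in $[p_0(1-t/\sqrt n),p_0]$. Generate this network by deleting links from an unbiased one with $p=\hat p=p_0$. A voter and her neighbors in the unbiased network form a uniform population of size $n'\le n$, with $n'\to\infty$. As in Lemma 2, her estimates in the two networks, multiplied by $p_0$, both satisfy (1) for that population with probability tending to one.

Our two rules are invariant under scaling. So, with $t$ as in Theorem 3 or 4, her two predictions agree with limiting probability at least $1-O(1/m)$. The homophily adds only $O(1/m)$ to her probability of surprise. The surprise caused by sampling remains, and it may be large.

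### 4.3 The Role of the Axioms

**Proposition 1.** *Theorem 2(i) is false without monotonicity, for every $m\ge3$. It is false without positive involvement for $m=16$. In each case there is a balanced rule, satisfying the other axiom, whose surprise tends to zero under linear homophily of every strength.*

*Proof:* Call a nonzero function $g:\mathcal R\to\mathbb R$ *even* if it has mean zero and is unchanged by reversing the ranking. Reversing $\tau$ replaces $d(\sigma,\tau)$ by $D-d(\sigma,\tau)$, so $\sum_\tau g(\tau)d(\sigma,\tau)=0$.

Under linear homophily, $\langle g,N-\hat N^v\rangle$ therefore has mean zero and variance $o(n)$. In contrast, $\langle g,N\rangle/\sqrt n$ has a nondegenerate normal limit. So surprise tends to zero under any rule determined by the signs of finitely many even statistics.

For the first claim, elect the candidate most often ranked first or last, breaking ties by a fixed order. The score differences are even. The rule is balanced and satisfies positive involvement.

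For the second claim, put two candidates in each of the eight cells for $h=1$. Let $W_i$ be the four candidates whose cells leave coordinate $i$ free. The sets $W_1,\dots,W_4$ are disjoint. A quadruple $(c_1,c_2,c_3,c_4)$ defines an even statistic, equal to $1$ if the statements $c_1\succ c_2$ and $c_3\succ c_4$ are both true or both false, and to $-1$ otherwise.

Decide coordinate $i$ by the sign of this statistic for $W_i$. Decide each cell's contest by the sign for a quadruple that avoids the cell and has one candidate from each $W_i$. Count zero as positive. Whether $a$ wins does not depend on where $a$ is ranked, so the rule is monotone.

If two quadruples share at most one candidate, their statistics are uncorrelated, because exchanging one suitable pair negates the first and preserves the second. So the signs that decide a candidate's fate are independent fair bits in the limit. Every candidate wins with limiting probability $1/16$. ∎

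## 5 Discussion

For a uniform population and admissible rules, strong enough homophily makes it impossible to keep every group unsurprised. With many candidates, the strength at which this happens depends greatly on the rule. It is at most polynomial in $m$ for the rules compared by Dey et al., exponential for the best menu rule, and $(m!)^{1/2\pm o(1)}$ for the best admissible rule.

These results concern a large electorate and many candidates. We have not optimized the polynomial factors, and we claim no improvement for three candidates. The rule of Theorem 4 ignores most ballots except to break ties, so it is an extremal example rather than a proposal. The main open question is whether a neutral admissible rule can have tolerance beyond $2^{m/2}m^{O(1)}$. By Theorem 2, it could not be a menu rule.
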